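\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\av}{\hat{\mathbb{E}}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Os}{\mathcal{O}^{*}}

\begin{document}

\title{An Exponential Separation Between Adaptive and Fixed Sharpness Regularization Under Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharpness-Aware Minimization with Adaptive Regularization (SAMAR) raises its sharpness weight when the sharpness grows and lowers it otherwise. We prove that this rule can generalize where every fixed weight fails. We study full-batch logistic training on randomly flipped labels, with per-example perturbations and a trainable logit scale that starts small. With a slowly varying weight in $(0,1)$, SAMAR learns every large-margin halfspace in polynomial time, for any unknown noise rate that is at least $5\%$ and bounded away from $1/2$. With a small radius and weights allowed above one, the guarantee extends to smooth homogeneous networks, provided the initial network is positively correlated with the target and its tangent features keep a margin on the clean labels. In both cases the weight identifies the noise rate. In contrast, on a single two-dimensional problem, every fixed weight has test error at least $1/2$ for exponentially many iterations, as long as the radius, the regularization strength and the learning rates are bounded.
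\end{abstract}

\section{Introduction}
Sharpness-Aware Minimization (SAM) \cite{foret} adds to the training loss its largest increase in a ball around the parameters. Zou, Deng and Sun \cite{samar} multiply this penalty by a weight $\lambda$ and update $\lambda$ from the ratio of successive sharpness values. They ask whether such adaptivity improves generalization, and their experiments with the resulting algorithm, SAMAR, suggest that it does. Their theorem, however, bounds the gradient of the training loss at a vanishing radius, and its proof applies equally to a constant weight. The following question is left open:
\begin{center}
\emph{Can the sharpness ratio rule reach a test error that no fixed weight reaches, however well it is tuned?}
\end{center}
We give a positive answer under label noise, where the reported gains of SAM are largest \cite{foret,baek}. Our models have a trainable logit scale. For such models there is a critical weight at which the sharpness penalty cancels the noise. Well below it, the noise can mislead the classifier permanently. If the weight is held near or above it, the logits can collapse before the classifier is learned. The ratio rule approaches the critical weight while keeping the logits from collapsing.

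\subsection{Contributions}
All results concern full-batch training with per-example perturbations, the logistic loss and a small initial logit scale. The upper bounds use a slowly varying weight and hold on average over the iterates.
\begin{enumerate}
\item For smooth homogeneous networks, SAMAR with a small radius $\rho$ and weights up to $2/\rho$ reaches any prescribed clean test error with polynomially many samples and iterations. Moreover, $\rho\lambda_k$ approaches $1-2p$, where $p$ is the unknown noise rate. We assume a positively correlated initialization and a margin for the tangent features along the run (Theorem~\ref{th1}).
\item For large-margin halfspaces and $p\ge 0.05$, SAMAR succeeds at a constant radius, with the original clipping $\lambda_k\in[\delta,1-\delta]$ and with no assumption on the run (Theorem~\ref{th2}).
\item There is a halfspace problem with margin $\mu$ on which every fixed weight has test error at least $1/2$ for $\exp(\Omega(\mu^{-1/2}))$ iterations, if $\rho$, $\lambda\rho$ and the learning rates are bounded (Theorem~\ref{th3}). This includes gradient descent and SAM.
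\end{enumerate}

\subsection{More Related Works}
Baek et al.\ \cite{baek} observe that SAM resists label noise best when each example has its own perturbation, and they trace the gain to the perturbed network Jacobian. They show that SAM up-weights low-loss examples in linear models, and they identify its regularizer in two-layer linear networks. Our mechanism also acts through the Jacobian. Further studies of SAM with noisy labels are \cite{down,ncsam}. Chen et al.\ \cite{chen} separate SAM from SGD in a particular signal-plus-noise model. Generalization bounds for SAM are known for realizable convex losses \cite{sco} and for interpolating networks \cite{sunlin}. Fixed weights on the penalty, including weights above one, are studied in \cite{zhao,wsam}, while \cite{polyak,radius} adapt the step size or the radius. To our knowledge, no earlier result gives a SAM-type method distribution-free tolerance to label noise, or separates an adaptive weight from all fixed weights in test error.

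Halfspaces have long been known to be learnable under random classification noise by specialized algorithms \cite{bylander,bfkv}, and we do not improve on their complexity. The leaky perceptron loss behind our analysis comes from \cite{bylander,dgt}, where its slope is set from the noise level, as in loss correction \cite{natarajan}. Here both the loss and its slope are produced by the optimizer. Long and Servedio show that minimizing a convex potential can give error $1/2$ on such problems \cite{ls10}, and that the noise-invariant linear loss of \cite{unhinged} can do so too \cite{ls22}. Our hard instance is modeled on their three-point examples. Exponential slowdown from a collapsing scale appears for deep linear networks in \cite{shamir}. Feedback on a penalty weight is a classical idea in constrained optimization \cite{platt}.

\section{Methodology}
\subsection{SAMAR with Noisy Labels}
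Inputs $a_1,\dots,a_n$ are drawn independently from a distribution $\mathcal D$ and have clean labels $y^*(a_i)\in\{\pm1\}$. The learner sees $y_i=\xi_i y^*(a_i)$. The signs $\xi_i$ are independent of each other and of the inputs, and they equal $-1$ with probability $p<1/2$. Put $\theta=1-2p$. The prediction function is
\begin{align*}
h(a;\x)=e^{v}\phi(a;\w),\qquad \x=(v,\w)\in\mathbb R\times\mathbb R^d,
\end{align*}
where $\phi$ is a network and $e^v$ is a trainable logit scale, parameterized as in \cite{clip}. With $\ell(u)=\log(1+e^{-2u})$, let $f_i(\x)=\ell(y_ih(a_i;\x))$, $\g_i=\nabla f_i$, and
\begin{align*}
f(\x)=\frac1n\sum_{i=1}^n f_i(\x),\qquad R(\x)=\frac1n\sum_{i=1}^n\|\g_i(\x)\|.
\end{align*}
To first order, $\rho R$ is the mean per-example sharpness at radius $\rho$. We measure generalization by the clean test error
\begin{align*}
\err(\x)=\Pr_{a\sim\mathcal D}\big[y^*(a)h(a;\x)\le0\big].
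\end{align*}

Algorithm~\ref{alg} is the full-batch, per-example form of SAMAR with ratio threshold $\chi=1$. We let the upper clipping level $\bar\lambda$ be a parameter; in \cite{samar} it equals $1-\delta$. The \emph{fixed-weight method} omits steps 4--5. It is gradient descent for $\lambda=0$ and per-example SAM for $\lambda=1$.

\begin{algorithm}
\caption{SAMAR \cite{samar} with per-example perturbations}\label{alg}
\begin{algorithmic}
\State \textbf{Initialize:} $\x_0$, $\rho$, $\eta$, $\gamma>1$, $0<\delta\le\lambda_0\le\bar\lambda$.
\For{$k=0,\dots,K-1$}
\State \textbf{step 1:} $\boldsymbol\epsilon_i=\rho\,\g_i(\x_k)/\|\g_i(\x_k)\|$ for each $i$.
\State \textbf{step 2:} Let $\mathbf s_k$ be the average over $i$ of
\State \qquad\qquad $(1-\lambda_k)\g_i(\x_k)+\lambda_k\g_i(\x_k+\boldsymbol\epsilon_i)$.
\State \textbf{step 3:} $\x_{k+1}=\x_k-\eta\,\mathbf s_k$.
\State \textbf{step 4:} $r_k=R(\x_k)/R(\x_{k-1})$, with $r_0=1$.
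\State \textbf{step 5:} \textbf{if} $r_k\ge1$: $\lambda_{k+1}=\min(\gamma\lambda_k,\bar\lambda)$;
\State \qquad\quad\ \ \textbf{else}: $\lambda_{k+1}=\max(\lambda_k/\gamma,\delta)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{What the Ratio Rule Does.}
If a larger weight slows the growth of the sharpness, the rule finds the weight at which the sharpness stops changing.

\begin{lemma}[Regulation]\label{reg}
Let $k>N\ge\log(\bar\lambda/\delta)/\log\gamma$ be integers. Let $D$ be nonincreasing on $[\delta,\bar\lambda]$, with $D(\lambda)-D(\lambda')\le\omega$ whenever $\lambda\le\lambda'\le\gamma^2\lambda$. Suppose that
\begin{align*}
|R(\x_{j+1})-R(\x_j)-D(\lambda_j)|\le\omega
\end{align*}
for $k-N-1\le j\le k-2$. Then $D(\lambda_k)\le2\omega$ unless $\lambda_k=\bar\lambda$, and $D(\lambda_k)\ge-2\omega$ unless $\lambda_k=\delta$.
\end{lemma}

Here is the intuition for why that weight is the right one. When the logits are small and $\|\w\|$ is large, $\g_i$ is typically dominated by its $v$-component, so $\|\g_i\|\approx|h(a_i;\x)|$. Up to an additive constant,
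\begin{align*}
f+\lambda\rho R\approx\mathbb E_{a}\big[\lambda\rho\,|h(a;\x)|-\theta\,y^*(a)h(a;\x)\big].
\end{align*}
At $\lambda\rho=\theta$, the right side is $2\theta$ times the perceptron loss on the \emph{clean} labels. This is also the only weight at which the logits of a correct classifier neither grow nor shrink.

\subsection{Generalization Analysis}
Fix $\mu\in(0,1)$. Derivatives of $\phi$ are taken in $\w$.

\begin{assumption}[Smooth Homogeneous Network]\label{a1}
For an integer $L\ge1$ and all $c>0$, $\phi(a;c\w)=c^L\phi(a;\w)$. Each $\phi(a;\cdot)$ is $C^3$ away from the origin, and its derivatives of orders one to three have norm at most one on the unit sphere.
\end{assumption}

\begin{assumption}[Initial Correlation]\label{a2}
$\|\w_0\|=1$ and $\frac1n\sum_i y^*(a_i)\phi(a_i;\w_0)\ge\mu$.
\end{assumption}

\begin{assumption}[Tangent Margin]\label{a3}
For every $k<K$ there is a unit vector $\uu_k$ such that, for all $i$,
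\begin{align*}
y^*(a_i)\langle\uu_k,\nabla\phi(a_i;\w_k)\rangle\ge\mu\|\w_k\|^{L-1}.
\end{align*}
\end{assumption}

The bound of one in Assumption~\ref{a1} is a normalization, since a constant factor can be absorbed in $v$. On bounded inputs, the assumption covers bias-free networks of any depth with linear, monomial or $\max(0,\cdot)^4$ activations. It excludes the ReLU itself.

Assumption~\ref{a3} is a condition on the run. It lets the features and the direction $\uu_k$ change arbitrarily, so it does not confine training to the kernel regime. In some cases it holds at every $\w\ne0$. Suppose that $\|a\|\le1$ and $y^*(a)\langle\uu,a\rangle\ge\mu_0$ for a unit vector $\uu$. Then it holds for the linear model. It also holds, after normalization, for the smoothed leaky ReLU network
\begin{align*}
\frac1l\sum_{j=1}^l o_j\Big(2\langle\w^j,a\rangle+\sqrt{\langle\w^j,a\rangle^2+\varsigma^2\|\w\|^2}\Big)
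\end{align*}
with $o_j=\pm1$ and $0<\varsigma<\mu_0/\sqrt l$. Indeed, the direction $(o_j\uu/\sqrt l)_j$ has margin at least $\mu_0/\sqrt l-\varsigma$.

Given $\mu,\theta_0,\varepsilon\in(0,1)$, call a choice of $(K,\eta,\rho,\gamma,\delta,v_0,n_0)$ \emph{polynomial} if it depends only on $(L,\mu,\theta_0,\varepsilon)$ and if, for fixed $L$, the numbers $K$, $n_0$, $1/\eta$, $1/\rho$, $1/\log\gamma$, $1/\delta$ and $e^{-v_0}$ are bounded by a polynomial in $1/(\mu\theta_0\varepsilon)$. Such a choice does not depend on $p$. The initial weight $\lambda_0$ is arbitrary.

\begin{theorem}[Homogeneous Networks]\label{th1}
There is a polynomial choice with the following property. Let Assumption~\ref{a1} hold, let $1-2p\ge\theta_0$, and let $n\ge n_0(d+\log(1/\beta))$. With probability at least $1-\beta$, every run of Algorithm~\ref{alg} with $\bar\lambda=2/\rho$ that meets Assumptions~\ref{a2} and \ref{a3} satisfies
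\begin{align*}
\frac1K\sum_{k=0}^{K-1}\Big(\err(\x_k)+\big|\rho\lambda_k-(1-2p)\big|\Big)\le\varepsilon.
\end{align*}
\end{theorem}

At a small radius the critical weight $\theta/\rho$ exceeds one, which is why we raised the upper clipping level. At a constant radius the original interval suffices for halfspaces.

\begin{theorem}[Halfspaces, Original Clipping]\label{th2}
There is a polynomial choice with $\rho=3/2$ and the following property. Let $\phi(a;\w)=\langle\w,a\rangle$. Suppose that, almost surely, $\|a\|\le1$ and $y^*(a)\langle\uu,a\rangle\ge\mu$ for a fixed unit vector $\uu$. Let $p\ge0.05$, $1-2p\ge\theta_0$ and $n\ge n_0(d+\log(1/\beta))$. With probability at least $1-\beta$, Algorithm~\ref{alg} with $\w_0=0$ and $\bar\lambda=1-\delta$ satisfies
\begin{align*}
\frac1K\sum_{k=0}^{K-1}\Big(\err(\x_k)+|\lambda_k-\lambda^*|\Big)\le\varepsilon,
\end{align*}
where $\lambda^*=\theta/\big(\sinh\rho-\theta(\cosh\rho-1)\big)$.
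\end{theorem}

In both theorems, a uniformly random iterate has expected clean error at most $\varepsilon$, and no clean or held-out data are used. All proofs are in the Appendix.

\section{Comparison with Fixed Regularization}
\subsection{The Hard Distribution}
Let $Q=(3\mu)^{-1/2}$ with $\mu$ small. Draw a uniform sign $y^*$ and set $a=y^*\z$, where, independently,
\begin{align}\label{hard}
\z=\begin{cases}(1,0)&\text{with probability }1/4,\\ (0,1)&\text{with probability }1/4,\\ (Q^{-2},-Q^{-1})&\text{with probability }1/2.\end{cases}
\end{align}
The direction $(1,1/(2Q))$ separates the two classes with margin at least $\mu$.

\begin{theorem}[Every Fixed Weight Fails]\label{th3}
For every $p\in(0,1/2)$ and $A\ge2$ there is $c>0$ with the following property. Let $\mu\le c$, let $\phi(a;\w)=\langle\w,a\rangle$, and draw $n\ge\mu^{-1}\log(12/\beta)$ noisy examples from \eqref{hard}. With probability at least $1-\beta$, the fixed-weight method has
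\begin{align*}
\err(\x_k)\ge\tfrac12\qquad\text{for all }k\le\exp(c/\sqrt\mu),
\end{align*}
simultaneously for all $\rho\in(0,A]$, all $\lambda\in[0,A/\rho]$, all learning rate sequences in $(0,A]$, all $e^{v_0}\le c$, and both $\w_0=0$ and $\w_0=(1,1)/\sqrt2$.
\end{theorem}

\subsection{Analysis of Results}
Take $p=0.2$, for example. On \eqref{hard}, Theorem~\ref{th2} gives an average error of $1\%$ after $\mathrm{poly}(1/\mu)$ iterations. Now freeze $\lambda$ at any value in $[0,1]$ and change nothing else. By Theorem~\ref{th3}, the error stays at least $50\%$ for exponentially long. More data, early stopping and knowledge of $p$ do not help, nor does retuning the radius and the learning rates within any fixed bounded range. Even the weight $\lambda^*$, which SAMAR approaches, fails when it is used from the start.

\section{Conclusions}
For per-example SAM with a trainable logit scale, and under the margin conditions above, the sharpness ratio rule finds the label noise rate and cancels the noise. With bounded hyperparameters, no fixed weight can do the same in polynomial time.

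The analysis has limits. It needs full batches, a multiplier $\gamma$ close to one, a noise rate that does not depend on the input, and at least as many samples as parameters. The degrees of our polynomials are large. In particular, the theorems do not cover the mini-batch configuration used in the experiments of \cite{samar}, where sampling noise also moves the ratio.

\onecolumn
\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Lemma \ref{reg}}
Call step $j$ \emph{rising} if $R(\x_{j+1})\ge R(\x_j)$. This comparison determines the update from $\lambda_{j+1}$ to $\lambda_{j+2}$. If all $N$ steps $k-N-1,\dots,k-2$ are rising, then $\lambda_k=\min(\gamma^N\lambda_{k-N},\bar\lambda)=\bar\lambda$. Otherwise, let $j$ be the last of them that is not rising. Then $D(\lambda_j)\le\omega$ and $\lambda_k\ge\lambda_{j+2}\ge\gamma^{-2}\lambda_j$, so $D(\lambda_k)\le2\omega$.

Likewise, if none of these steps is rising, then $\lambda_k=\delta$. Otherwise the last rising step $j$ has $D(\lambda_j)\ge-\omega$ and $\lambda_k\le\gamma^2\lambda_j$, so $D(\lambda_k)\ge-2\omega$. \hfill$\square$

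\subsection{Preliminaries for Theorems \ref{th1} and \ref{th2}}
\textbf{Notation.} Let $\av$ denote the average over $i$, and let $\sigma=-\ell'=1-\tanh$. Put $\Lambda=\rho\lambda$, which is at most $2$ in both theorems, and
\begin{gather*}
m_i=y^*(a_i)\phi(a_i;\w),\qquad J_i=\sqrt{m_i^2+\|\nabla m_i\|^2},\qquad t_i=\frac{m_i}{J_i},\qquad \zeta_i=\frac{\|\nabla m_i\|^2}{J_i}=J_i(1-t_i^2),\\
T=e^{v-v_0},\qquad \cM=T\,\av m_i,\qquad \cR=T\,\av J_i,\qquad q=\av[1-t_i].
\end{gather*}
These functions of $\x$ involve only the clean labels. A time subscript denotes evaluation at that iterate. Jensen's inequality gives $\av\sqrt{1-t_i^2}\le\sqrt{2q}$.

\textbf{Parameters.} For large integers $\kappa',\kappa$ depending only on $L$, set
\begin{gather*}
H=\lceil 2/(\mu\theta_0\varepsilon)\rceil^{\kappa'},\qquad\tau=H^{-\kappa},\\
e^{v_0}=\delta=\log\gamma=\tau,\qquad \eta=\tau^2,\qquad K=H\tau^{-3},\qquad n_0=\tau^{-3}.
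\end{gather*}
In Theorem~\ref{th1} take $\rho=\tau$. Put $\alpha=\eta\tau=\tau^3$, so that $\alpha K=H$. Put $N=\tau^{-2}$, which exceeds $\log(\bar\lambda/\delta)/\log\gamma$.

We write $X\lesssim Y$ for $X\le C(\mu\theta_0)^{-C}Y$, and $\Os(Y)$ for a quantity of norm at most $H^CY$. Here $C$ depends only on $L$, and not on $\kappa'$ or $\kappa$. Thus a large $\kappa$ makes $\Os(\tau)$ smaller than any fixed power of $1/H$. A large $\kappa'$ makes the factor hidden in $\lesssim$ smaller than any fixed positive power of $H$.

Call an iterate \emph{regular} if $\|\w\|\le H$, $T\le H$, and in addition $\|\w\|\ge1/H$ (for Theorem~\ref{th1}) or $T\ge1/H$ (for Theorem~\ref{th2}). At a regular iterate the margin condition gives $J_i\ge H^{-L}$. Hence, on a ball of radius $H^{-C}$ around it, $Tm_i$ with its first three derivatives, and $TJ_i$ with its first two, are $\Os(1)$. All Taylor expansions below stay in such balls.

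\textbf{The mean direction.} For Theorem~\ref{th1} define
\begin{align}\label{F1}
\F(\x,\Lambda)=(F_v,\F_w)=\theta\nabla\cM(\x)-\Lambda\nabla\cR(\x).
\end{align}
For the linear model we compute the perturbed gradient exactly. Consider an example with $\z=y^*(a)a$ and flip $\xi$, and drop its index. Its normalized gradient is $-\xi(t,\z/J)$. At distance $\varrho$ in this direction, its negative gradient equals
\begin{align}\label{exact}
e^vP_\xi(\varrho)\,\big(\xi m-\varrho\zeta,\ \xi\z\big),\qquad P_\xi(\varrho)=e^{-\varrho\xi t}\,\sigma\big(e^{v-\varrho\xi t}(\xi m-\varrho\zeta)\big).
\end{align}
Define
\begin{align*}
V(t)=\frac{\sinh\rho t-\theta(\cosh\rho t-1)}{\rho},\qquad W(t)=\theta-\Lambda V(t).
\end{align*}
Then $\mathbb E_\xi\big[\xi(1-\lambda+\lambda e^{-\rho\xi t})\big]=W(t)$ and $\mathbb E_\xi e^{-\rho\xi t}=V'(t)$. In particular, $e^{-\rho}\le V'\le e^\rho$ and $|V''|\le\rho V'$ on $[-1,1]$. Replacing $\sigma$ by $1$ in \eqref{exact} and averaging over $\xi$ gives the mean direction for Theorem~\ref{th2}:
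\begin{align}\label{F2}
F_v=T\,\av\big[W(t_i)m_i-\Lambda V'(t_i)\zeta_i\big],\qquad \F_w=T\,\av\big[W(t_i)\z_i\big].
\end{align}
In both cases let $\Gamma(\x,\Lambda)=\langle\nabla\cR(\x),\F(\x,\Lambda)\rangle$, which is affine in $\Lambda$.

\begin{lemma}\label{red}
With probability at least $1-\beta$, the following hold whenever $k<K$ and $\x_0,\dots,\x_k$ are regular.
\begin{enumerate}
\item[(a)] $\x_{k+1}=\x_k+\alpha\big(\F_k+\Os(\tau)\big)$.
\item[(b)] $\err(\x_k)\le4q_k+\Os(\tau)$.
\item[(c)] Suppose that $k>N$, that $\Gamma(\x_k,\cdot)$ is nonincreasing, and that $\Gamma(\x_k,\rho\bar\lambda)\le0$. Then $\Gamma_k\le\Os(\tau)$. Moreover, $\Gamma_k\ge-\Os(\tau)$ unless $\lambda_k=\delta$.
\end{enumerate}
\end{lemma}

\emph{Proof.} Let $\psi(a,\xi;\w)$ take values in $\mathbb R$ or $\mathbb R^{d+1}$, and suppose that its norm and local Lipschitz constant in $\w$ are $\Os(1)$ near the regular values of $\w$. Apply Hoeffding's inequality over a $\tau$-net of these values and a $1/2$-net of the unit sphere. The nets have at most $(3H/\tau)^d$ and $5^{d+1}$ points. Since $n\ge\tau^{-3}(d+\log(1/\beta))$, with probability at least $1-\beta/4$ we have $\av\psi-\mathbb E\psi=\Os(\tau)$ uniformly in $\w$. We use this for at most three functions in each theorem.

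(a) All logits, perturbed or not, are $\Os(\tau)$, so each factor $\sigma$ is $1+\Os(\tau)$. For Theorem~\ref{th2}, divide \eqref{exact} by $e^v$ and replace $\sigma$ by $1$. The result is affine in $\xi\in\{\pm1\}$. Concentration of $\xi-\theta$ times its slope, for $\varrho=0$ and $\varrho=\rho$, gives $-\mathbf s_k/\tau=\F_k+\Os(\tau)$.

In both theorems $\|\g_i\|=\tau TJ_i\,\sigma(y_ih(a_i;\x))$, and the gradient of the last factor is $\Os(\tau)$. Therefore
\begin{align}\label{gradR}
\nabla R/\tau=\nabla\cR+\Os(\tau).
\end{align}
For Theorem~\ref{th1}, concentration of $(\xi-\theta)(m,\nabla m)$ gives $-\nabla f/\tau=\theta\nabla\cM+\Os(\tau)$. Next, $\nabla\|\g_i\|=\nabla^2f_i\,\g_i/\|\g_i\|$ and $\nabla^3f_i=\Os(\tau)$. Taylor's formula then gives $\mathbf s_k=\nabla f+\Lambda_k\nabla R+\Os(\lambda_k\rho^2\tau)$. As $\lambda_k\rho^2\le2\tau$, (a) follows.

(b) Apply concentration to the ramp $\min\{1,(1-m/(\mu\|\w\|^{L-1}))_+\}$, which dominates the indicator of an error. If the ramp is positive on example $i$, then $m_i<\mu\|\w\|^{L-1}\le\|\nabla m_i\|$. Hence $t_i<1/\sqrt2$ and $4(1-t_i)>1$.

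(c) Over $N+1$ steps the iterate moves by $\Os(\alpha N)=\Os(\tau)$. By (a) and \eqref{gradR}, for $k-N-1\le j\le k-2$,
\[
R(\x_{j+1})-R(\x_j)=\alpha\tau\big(\Gamma(\x_k,\rho\lambda_j)+\Os(\tau)\big).
\]
Multiplying $\lambda$ by $\gamma^2$ changes $\Lambda$ by $\mathcal O(\tau)$. So Lemma~\ref{reg} applies with $D(\lambda)=\alpha\tau\Gamma(\x_k,\rho\lambda)$ and $\omega=\alpha\tau\Os(\tau)$. \hfill$\square$

We work on the event of Lemma~\ref{red}. Let $\Phi$ be $\cM$, $\cR$, $\|\w\|^2$ or a unit linear functional. Part (a) gives
\begin{align}\label{sum}
\Phi(\x_k)-\Phi(\x_0)=\alpha\sum_{j<k}\langle\nabla\Phi(\x_j),\F_j\rangle+\Os(\tau).
\end{align}
In such sums, the terms with $j\le N$ or $j=k$ can be added or removed at a cost of $\Os(\tau)$, because $\alpha N=\tau$.

In the next two proofs, $k'\le K-1$ is the largest index for which $\x_0,\dots,\x_{k'}$ are all regular, and all estimates are for $k\le k'$. We will show that $\x_{k'}$ satisfies the regularity bounds with a factor of two to spare. A step has length $\Os(\alpha)$, so this forces $k'=K-1$.

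\subsection{Proof of Theorem \ref{th1}}
\textbf{Step 1: the direction $\F$ is small on average.}
By \eqref{F1}, $\Gamma=\theta\langle\nabla\cR,\nabla\cM\rangle-\Lambda\|\nabla\cR\|^2$ is nonincreasing in $\Lambda$. The triangle inequality gives
\[
\|\nabla\cM\|\le\cR=\partial_v\cR\le\|\nabla\cR\|,
\]
so $\Gamma\le0$ at $\Lambda=2$. By Lemma~\ref{red}(c), for $k>N$ we have $\Gamma_k\le\Os(\tau)$ and $\Lambda_k\Gamma_k\ge-\Os(\tau)$. Since $\theta\langle\nabla\cM,\F\rangle=\|\F\|^2+\Lambda\Gamma$, \eqref{sum} yields
\[
\cR_k\le\cR_0+\Os(\tau),\qquad \theta(\cM_k-\cM_0)\ge\alpha\sum_{j\le k}\|\F_j\|^2-\Os(\tau).
\]
We have $\cM\le\cR$, $\cM_0\ge\mu$ and $\cR_0\le\sqrt2$, because $|\phi|\le\|\w\|^L$ by Euler's identity. Hence
\begin{align}\label{energy}
\mu/2\le\cM_k\le\cR_k\le2,\qquad \alpha\sum_{k\le k'}\|\F_k\|^2\le3.
\end{align}
Let $S=T\|\w\|^{L-1}$. Assumptions~\ref{a1} and \ref{a3} give $\mu S\le\cR\le S(1+\|\w\|)$, so
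\begin{align}\label{speed}
\frac{\mu}{2(1+\|\w_k\|)}\le S_k\le\frac2\mu.
\end{align}

\textbf{Step 2: a balance identity.}
The components of \eqref{F1} are
\begin{align}\label{comp}
F_v=\theta\cM-\Lambda\cR,\qquad
\F_w=T\,\av\big[(\theta-\Lambda t_i)\nabla m_i\big]-\underbrace{\Lambda T\,\av\big[\nabla^2m_i\nabla m_i/J_i\big]}_{=:\mathbf U}.
\end{align}
Euler's identities $\langle\w,\nabla m_i\rangle=Lm_i$ and $\nabla^2m_i\,\w=(L-1)\nabla m_i$, together with $J_i=t_im_i+\zeta_i$, give
\begin{align}\label{Z}
Z:=\langle\w,\F_w\rangle-LF_v=\Lambda T\,\av\zeta_i,\qquad 0\le Z\le2S\sqrt{2q}.
\end{align}
The upper bound uses $\zeta_i=\|\nabla m_i\|\sqrt{1-t_i^2}$. By \eqref{sum},
\begin{align}\label{norm}
\tfrac12\|\w_k\|^2=\tfrac12+L\log T_k+\alpha\sum_{j<k}Z_j+\Os(\tau).
\end{align}
If $\|\w_k\|\le\mu/2$, then $\mu/2\le\cM_k\le T_k\|\w_k\|^L$ forces $T_k\ge1$, which contradicts \eqref{norm}. Therefore $\|\w_k\|>\mu/2$, and \eqref{speed} gives $T_k\lesssim1$.

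\textbf{Step 3: $\F$ controls the clean error and the weight.}
We have $\|\nabla^2m_i\|\le\|\w\|^{L-2}\le\|\nabla m_i\|/(\mu\|\w\|)$. So \eqref{Z} gives
\[
\|\mathbf U\|\le\frac{Z}{\mu\|\w\|}\le\frac1\mu\Big(\|\F_w\|+\frac{L|F_v|}{\|\w\|}\Big)\lesssim\|\F\|.
\]
Take the inner product of $\F_w$ in \eqref{comp} with $\uu_k$. For some numbers $\pi_i\in[\mu,1]$, this gives
\begin{align}\label{ip}
S\,\av\big[(\theta-\Lambda t_i)\pi_i\big]\lesssim\|\F\|.
\end{align}
Let $|t|\le1$. If $\Lambda\le\theta$, then $\theta-\Lambda t$ is at least $\theta(1-t)/2$ and at least $\theta-\Lambda$. If $\Lambda>\theta$, it is at least $\theta(1-t)-(\Lambda-\theta)$. In both cases
\[
\theta-\Lambda t\ge\tfrac\theta4(1-t)+\tfrac12(\theta-\Lambda)_+-(\Lambda-\theta)_+.
\]
The negative term is controlled by $F_v$, since $\mu S(\Lambda-\theta)_+\le\cR(\Lambda-\theta)_+\le|F_v|$. With $\cE=q+|\Lambda-\theta|$, \eqref{ip} therefore implies
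\begin{align}\label{dom}
S_k\cE_k\lesssim\|\F_k\|.
\end{align}

\textbf{Step 4: conclusion.}
By \eqref{speed}, \eqref{Z} and \eqref{dom}, $Z_k\lesssim\|\F_k\|^{1/2}$. H\"older's inequality, \eqref{energy} and \eqref{norm} give
\[
\|\w_k\|^2\lesssim1+(\alpha K)^{3/4}\Big(\alpha\sum_{j\le k'}\|\F_j\|^2\Big)^{1/4}\lesssim H^{3/4}.
\]
Together with Step 2, this gives $2/H\le\|\w_{k'}\|\le H/2$ and $T_{k'}\le H/2$. Hence $k'=K-1$. Now \eqref{speed} gives $1/S_k\lesssim H^{3/8}$, and \eqref{energy} and \eqref{dom} give
\[
\frac1K\sum_{k<K}\cE_k^2\lesssim\frac{H^{3/4}}{\alpha K}=H^{-1/4}.
\]
The mean of $\cE_k$ is thus $\lesssim H^{-1/8}$. Lemma~\ref{red}(b) and the choice of $H$ and $\tau$ finish the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{th2}}
The field \eqref{F2} need not be a gradient. We show instead that the weight cannot stay above $\lambda^*$, and then use the classical perceptron argument. Let $\Lambda^*=\rho\lambda^*=\theta/V(1)$. The number $\lambda^*$ increases with $\theta$ and is below $0.99$ at $\theta=0.9$. Also $\lambda^*\ge\theta_0/3$. Hence $\delta<\lambda^*<1-\delta$.

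Let $\mathbf b=\nabla_{\w}\log\av J_i=\av[t_i\z_i]/\av J_i$. Since $\|\z_i\|=J_i\sqrt{1-t_i^2}$, we have $\|\mathbf b\|\le1/2$. From \eqref{F2},
\begin{align}\label{Ghat}
\hat\Gamma(\w,\Lambda):=\frac{\Gamma}{\cR T}=\av\Big[J_i\Big(t_iW(t_i)-\Lambda(1-t_i^2)V'(t_i)\Big)+W(t_i)\langle\mathbf b,\z_i\rangle\Big].
\end{align}
At regular iterates $1/(\cR T)=\Os(1)$, so the bounds of Lemma~\ref{red}(c) transfer to $\hat\Gamma$.

\textbf{Step 1: $\hat\Gamma$ is nonincreasing in $\Lambda$.}
As $V(t)$ has the sign of $t$, it suffices to show that
\[
|t|\,|V(t)|+(1-t^2)V'(t)\ge\tfrac12\sqrt{1-t^2}\,|V(t)|.
\]
If $t^2\ge1/5$, the first term suffices. Otherwise $|V(t)|\le|t|e^{\rho|t|}V'(t)\le V'(t)$, and the second term suffices.

\textbf{Step 2: the sharpness decreases at $\Lambda^*$.}
We claim that
\begin{align}\label{kap}
V(1)-V(t)\le\tfrac32(1-t)V'(t),\qquad -1\le t<1.
\end{align}
Since $V'(s)=\cosh(\rho s)(1-\theta\tanh\rho s)$, we have $V'(s)/V'(t)\le\cosh(\rho s)/\cosh(\rho t)$ for $s\ge t$. We bound the mean of the last ratio over $s\in[t,1]$. For $t\le0$ the mean is at most $\sinh(\rho)/\rho<3/2$. For $t>0$, put $\nu=\rho(1-t)\le3/2$. The mean then equals
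\[
\frac{\sinh\nu}{\nu}+\tanh(\rho t)\frac{\cosh\nu-1}{\nu}\le1+0.19\nu^2+0.602\,\nu\big(\tfrac32-\nu\big)=1+0.903\nu-0.412\nu^2<\tfrac32.
\]
This proves \eqref{kap}.

At $\Lambda^*$ we have $W(t)=\Lambda^*(V(1)-V(t))\ge0$. Cauchy--Schwarz gives $3t+4\sqrt{1-t^2}\le5$, that is, $t+\frac12\sqrt{1-t^2}\le\frac58(1+t)$. Insert this and \eqref{kap} in \eqref{Ghat}. Since $\zeta_i\ge\mu/(2H)$,
\begin{align}\label{barrier}
\hat\Gamma(\w,\Lambda^*)\le\Big(\frac58\cdot\frac32-1\Big)\Lambda^*\,\av\big[\zeta_iV'(t_i)\big]\le-H^{-C}.
\end{align}
By Step 1 and \eqref{barrier}, Lemma~\ref{red}(c) applies. Its lower bound is incompatible with $\lambda_k\ge\lambda^*$. Hence
\begin{align}\label{below}
\lambda_k<\lambda^*\qquad\text{for }k>N.
\end{align}

\textbf{Step 3: the sharpness stays constant.}
Let $\bar\z=\av\z_i$, so that $\|\bar\z\|\ge\mu$, and let $Y=\langle\w+\mathbf b,\bar\z\rangle$. Since $\hat\Gamma$ is affine in $\Lambda$,
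\begin{align}\label{aff}
\hat\Gamma(\w,\Lambda)=(1-\Lambda/\Lambda^*)\,\theta Y+(\Lambda/\Lambda^*)\,\hat\Gamma(\w,\Lambda^*).
\end{align}
Suppose that $k>N$ and $Y_k\le0$. By \eqref{barrier}--\eqref{aff}, $\hat\Gamma_k\le-(\Lambda_k/\Lambda^*)H^{-C}$. Lemma~\ref{red}(c) then gives $\Lambda_k=\Os(\tau)$, whether or not $\lambda_k=\delta$. Thus $\w_{k+1}-\w_k=\alpha(\theta T_k\bar\z+\Os(\tau))$.

The function $\av J_i$ is convex in $\w$, so $\nabla\mathbf b\succeq-\mathbf b\mathbf b^{\top}\succeq-I/4$. Hence $\langle\nabla Y,\bar\z\rangle\ge\frac34\mu^2$. The first two derivatives of $Y$ are $\Os(1)$, and so $Y_{k+1}>Y_k$ whenever $k>N$ and $Y_k\le0$.

We have $Y_0=0$, and any $N+1$ steps change $Y$ by $\Os(\tau)$. It follows that $Y_k\ge-\Os(\tau)$ for all $k$. By \eqref{aff}, the lower bound in Lemma~\ref{red}(c) therefore also holds when $\lambda_k=\delta$. Now \eqref{sum} gives $\cR_k=\cR_0+\Os(\tau)\in[\mu/2,2]$. With $B=1+\max_{k\le k'}\|\w_k\|$ we have $\mu\le J_i\le B$, so
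\begin{align}\label{Tb}
\mu/(2B)\le T_k\le2/\mu.
\end{align}

\textbf{Step 4: the perceptron argument.}
For $0\le\lambda\le\lambda^*$, $W(t)$ is a convex combination of $\theta$ and $\Lambda^*(V(1)-V(t))$, with coefficient $1-\lambda/\lambda^*$ on the first. Therefore $(1-t)+(\lambda^*-\lambda)\lesssim W(t)$. Put $\cE=q+|\lambda-\lambda^*|$. Applying \eqref{sum} to $\langle\uu,\w\rangle$ and using \eqref{below} gives
\[
\alpha\sum_{k\le k'}T_k\cE_k\lesssim B.
\]
On the other hand, $\langle\w,\F_w\rangle-F_v=\Lambda T\av[V'(t_i)\zeta_i]\lesssim T\sqrt q$. By \eqref{sum}, \eqref{Tb} and Cauchy--Schwarz,
\[
B^2\lesssim1+\alpha\sum_{k\le k'}T_k\sqrt{q_k}\lesssim\sqrt{HB}.
\]
So $B\lesssim H^{1/3}$. With \eqref{Tb}, this shows that $k'=K-1$ and that
\[
\frac1K\sum_{k<K}\cE_k\lesssim\frac{B^2}{H}\lesssim H^{-1/3}.
\]
Lemma~\ref{red}(b) finishes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{th3}}
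In this proof, all constants depend only on $p$ and $A$, and $Q$ is large. Write $E=e^v$ and $\w=(w^{(1)},w^{(2)})$. Let $\Delta$ denote the change over one step, and let $\eta\le A$ be the current learning rate. Recall that $\Lambda=\lambda\rho\le A$. The third point of \eqref{hard} is misclassified exactly when $w^{(1)}\le Qw^{(2)}$, so it suffices to maintain this inequality.

By Hoeffding's inequality, with probability at least $1-\beta$ the empirical frequencies of the six pairs $(\z,\xi)$ are within $1/Q$ of their means. The rest of the proof is deterministic.

\textbf{Step 1: the update.}
Suppose that $E\le1$. The argument $u(\varrho)$ of $\sigma$ in \eqref{exact} satisfies $u'=-\xi tu-Ee^{-\varrho\xi t}\zeta$, and $\zeta\le1$. The functions $\sigma$, $\sigma'$ and $u\sigma'(u)$ are bounded. Hence $P_\xi$ and $P_\xi'$ are bounded on $[0,A]$, and so is
\[
\bar P_\xi:=(1-\lambda)P_\xi(0)+\lambda P_\xi(\rho)=P_\xi(0)+\lambda\int_0^\rho P'_\xi(\varrho)\,d\varrho.
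\]
For an input of unit norm with $\langle\w,\z\rangle=m$, we have $J=\sqrt{1+m^2}$ and $\zeta=1/J$. Define $G(m)=\mathbb E_\xi[\xi\bar P_\xi]$, which also depends on $E$. Both $u$ and $u'$ are $\mathcal O(EJ)$, so
\begin{align}\label{lin}
G(m)=W(t)+\mathcal O(EJ),\qquad \mathbb E_\xi P_\xi(\rho)=V'(t)+\mathcal O(EJ).
\end{align}
The third point has norm $\mathcal O(1/Q)$. By \eqref{exact},
\begin{align}\label{upd}
\Delta w^{(j)}=\frac{\eta E}{4}\Big(G(w^{(j)})+\mathcal O(1/Q)\Big),\qquad
\Delta v=\langle\w,\Delta\w\rangle-\eta E\Lambda\,\av\big[\zeta_iP_{\xi_i}(\rho)\big].
\end{align}
In particular, $\|\Delta\w\|\le C\eta E$, and $v-\|\w\|^2/2$ never increases.

\textbf{Step 2: the logits stay bounded.}
If $\xi m<0$, then $P_\xi$ is increasing and at least one, so $\bar P_\xi\ge1$. If $\xi m>0$, then $P_\xi$ and $P_\xi'$ tend to zero uniformly as $E|m|\to\infty$, and so does $\bar P_\xi$. Thus $mG(m)\le-p|m|/2$ once $E|m|$ exceeds a constant. For all $m$ we get $mG(m)\le-p|m|/2+C/E$, and therefore
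\[
\Delta\|\w\|^2\le\eta\big(-pE\|\w\|/8+C\big).
\]
If $E\|\w\|$ exceeds a suitable constant, then $\|\w\|$ decreases, and hence so does $v$. Otherwise $\Delta v\le C$ and $\|\Delta\w\|\le C$. So, as long as the earlier iterates have $E\le1$,
\begin{align}\label{bdd}
E\|\w\|\le C_1,\qquad E\le e^{v_0}e^{\|\w\|^2/2}.
\end{align}
If $e^{v_0}$ is small enough, these two bounds keep $E$ below any prescribed positive constant. By induction, this and \eqref{bdd} hold at every iterate.

\textbf{Step 3: the initial phase.}
By \eqref{lin}, there is $c_0\in(0,1/2]$ such that $G(m)\ge\theta/2$ for $0\le m\le c_0$ and all sufficiently small $E$. Choose $e^{v_0}$ small enough that this applies and that every step has $\|\Delta\w\|\le c_0/8$. A coordinate lying in $[0,c_0]$ increases by at least $\eta E\theta/16$, so both coordinates stay nonnegative.

Let $k_0\le\infty$ be the first time at which $w^{(2)}>c_0$. Before that time $\Delta w^{(1)}\le C\Delta w^{(2)}$, so $w^{(1)}\le Qw^{(2)}$ for all $k\le k_0$. For $k\ge k_0$ we have $w^{(2)}\ge c_0/2$. We now distinguish two cases according to $W(1)=\theta-\Lambda V(1)$, with a large constant $C_2$.

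\textbf{Step 4: if $W(1)\ge C_2/Q$, the error persists forever.}
Let $k\ge k_0$ and $w^{(1)}\le Qw^{(2)}$. If $w^{(1)}<Qw^{(2)}/2$, the inequality has slack at least $Qc_0/4$, which one step cannot exceed. Otherwise \eqref{bdd} gives $Ew^{(2)}\le2C_1/Q$. As $w^{(2)}\ge c_0/2$ and $W$ is nonincreasing, \eqref{lin} gives $G(w^{(2)})\ge W(1)-C/Q$. Then
\[
\Delta w^{(1)}-Q\Delta w^{(2)}\le\frac{\eta E}4\big(C-QW(1)\big)\le0
\]
if $C_2$ is large enough. So $w^{(1)}\le Qw^{(2)}$ at all times.

\textbf{Step 5: if $W(1)<C_2/Q$, the logit scale collapses.}
Here $\Lambda V(1)\ge\theta/2$, so $\Lambda V'$ is bounded below by a positive constant. Choose $m_0>0$ so that $e^{A(1-t)}\le5/4$ for $m\ge m_0$. For such $m$, the bound $|V''|\le AV'$ gives
\[
W(t)\le\frac{C_2}Q+\frac54\Lambda(1-t)V'(t),\qquad\text{while}\qquad m(1-t)=\frac{m}{J(J+m)}\le\frac1{2J}.
\]
Consider the potential
\[
\Psi=v-\frac12\|\w\|^2+\frac35\sum_{j=1}^2\big(w^{(j)}-m_0\big)_+^2\ \ge\ v+\frac{\|\w\|^2}{20}-C,
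\]
where the inequality uses $w^{(j)}\ge0$. Let $J_{(j)}$ and $t_{(j)}$ correspond to $m=w^{(j)}$. All terms of the empirical average in \eqref{upd} are positive, so we may drop those of the third point. By \eqref{lin} and \eqref{upd},
\begin{align*}
\Delta\Big(v-\frac12\|\w\|^2\Big)&\le\frac{\eta E}4\sum_j\Big[-\Big(1-\frac CQ\Big)\frac{\Lambda V'(t_{(j)})}{J_{(j)}}+CE\Big],\\
\Delta\,\frac35\big(w^{(j)}-m_0\big)_+^2&\le\frac65\big(w^{(j)}-m_0\big)_+\Delta w^{(j)}+\frac35\big(\Delta w^{(j)}\big)^2\\
&\le\frac{\eta E}4\Big[\frac34\,\frac{\Lambda V'(t_{(j)})}{J_{(j)}}+\frac{CJ_{(j)}}Q+CEJ_{(j)}^2\Big].
\end{align*}
Hence there is $c_1>0$ such that $\Delta\Psi\le0$ whenever $J_{(j)}^2\le c_1Q$ and $EJ_{(j)}^3\le c_1$ for $j=1,2$.

Let $U=\sqrt{c_1Q}/2$. The first condition holds while $\|\w\|\le U$. If $\Psi\le\Psi_0$, then
\begin{align}\label{collapse}
E\le Ce^{v_0}e^{-\|\w\|^2/20},
\end{align}
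which implies the second condition when $e^{v_0}$ is small. By induction, \eqref{collapse} holds until $\|\w\|$ first exceeds $U$.

Until then, each step that starts with $\|\w\|\ge U/2$ moves $\w$ by at most $e^{-U^2/80}$. Exceeding $U$ therefore takes more than $e^{U^2/80}=e^{c_1Q/320}$ steps. Throughout this period, for $k\ge k_0$,
\[
w^{(1)}\le U\le Qc_0/2\le Qw^{(2)}.
\]
Since $Q=(3\mu)^{-1/2}$, Steps 3--5 prove the theorem. \hfill$\square$

\end{document}
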